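# The Cost of Privacy in Logistic Regression at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the differentially private minimax risk of logistic regression with standard Gaussian design and a coefficient vector of norm at most $R$. The privacy term $d^2/(n\varepsilon)^2$ of Cai, Wang and Zhang becomes $(R^2d^2+R^4+R^6d^2/n^2)/(n\varepsilon)^2$. This exceeds what their Fisher-information score attack yields by a factor of order at least $R$. The result covers the regime $n\ll Rd$ of linearly separable data, where we also find a new non-private term, $R^6d^3/n^4$. In that regime the lower bound comes from a second-order score attack, and the upper bound from privately releasing a free energy.

## 1 Introduction

Logistic regression is routinely fitted to sensitive records, and it was among the first statistical procedures to be studied under differential privacy [10, 5]. A basic question is how much accuracy a privacy guarantee must cost.

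Cai, Wang and Zhang [2] study this question for generalized linear models with $n$ observations in $d$ dimensions. They analyze noisy gradient descent, introduce the score attack for lower bounds, and arrive at the squared-error rate $d/n+d^2/(n\varepsilon)^2$ up to logarithms. This rate does not show the signal strength $\|\beta\|$, although the logistic likelihood flattens as $\|\beta\|$ grows. Strong signals occur in their own lower bound, whose prior $N(0,I_d)$ has $\|\beta\|\approx\sqrt d$.

In this paper we find exactly how far their lower bound can be raised. For Gaussian design and $\|\beta\|\le R$, the private minimax risk is of order

$$
\min\left\{R^2,\ \frac{Rd}{n}+\frac{R^3}{n}+\frac{R^6d^3}{n^4}+\frac{1}{n^2\varepsilon^2}\Big(R^2d^2+R^4+\frac{R^6d^2}{n^2}\Big)\right\}.
$$

There are no logarithmic gaps, and no relation among $n,d,R$ and $\varepsilon$ is assumed.

### 1.1 Our Contribution and Related Literature

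**Private algorithms.** We estimate the direction and the norm of $\beta$ separately, under pure differential privacy. For the direction we use the exponential mechanism [16] with a score in the spirit of regression depth [17].

The norm is harder, because a private direction may be too inaccurate to reveal the label noise. We instead release the log-partition function of the misclassification count. This free energy is classical in the statistical mechanics of learning [18]. It has sensitivity one, and we prove that it estimates the norm at the optimal rate, even for separable data.

**Minimax lower bounds.** The score attack [2, 3] descends from tracing attacks [11] and measures soundness through Fisher information. Applied to the direction and the norm with the true Fisher information, it gives $(Rd^2+R^3)/(n\varepsilon)^2$. Using the $L^1$ norm of the score gains a factor $R$. This is a modest change to the argument of [2], and the importance of that norm for privacy was recognized by Duchi and Ruan [9] and by McMillan, Smith and Ullman [15].

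The two terms containing $R^6$ require a different argument, which is our main technical contribution. We absorb the label noise of the records near the decision boundary into the unknown direction. Stein's lemma then produces an attack statistic that is quadratic in the remaining records.

**Non-private logistic regression.** Hsu and Mazumdar [13] characterize direction estimation as a function of $R$, up to logarithms. Chen and Mazumdar [6] prove a lower bound of order $\sqrt{R^3/n}$ for the norm and study minimax estimation. The terms $Rd/n$ and $R^3/n$ are therefore known.

The maximum likelihood estimator exists with high probability only when $n\gtrsim Rd$ [4]. We show that $\sqrt{R^3/n}$ stops being the rate for the norm below this threshold. Nevertheless, given $n\ge Cd$, the norm can be estimated with error $o(R)$ exactly when $n\gg Rd^{3/4}$. To our knowledge this is new even without privacy. The closest phenomenon we know is in the work of Kong and Valiant [14], who estimate the best classification error from fewer samples than learning requires.

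### 1.2 Structure of the Paper

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their scope. The main proofs are in Section 6, and the others are in the appendices.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\nu$ for the uniform distribution on $S^{d-1}$. The variable $G$ is standard normal, $\varphi$ is a standard normal density, and $H(t)=\mathbb P(|G|\le t)$.

## 2 Problem Formulation

### 2.1 Logistic Regression

Let $\psi(t)=\log(1+e^t)$. We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\{\pm1\}$, where

$$
x\sim N(0,I_d),\qquad \mathbb P(y=1\mid x)=\psi'(x^\top\beta).
$$

Write $\beta=ru$ with $\|u\|=1$, and put $\underline r=\min(r,1)$ and $\bar r=\max(r,1)$. The vector $z=yx$ has density

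$$
2\varphi(z)\psi'(\beta^\top z)=\varphi(z)\big(1+\tanh(\beta^\top z/2)\big).\tag{2.1}
$$

For a unit vector $v$, let $\alpha=\alpha(v)\in[0,\pi]$ be its angle with $u$, and set

$$
e(v)=\mathbb P(v^\top z<0),\qquad m(v)=\mathbb E\,\mathrm{sign}(v^\top z)=1-2e(v).
$$

The minimum of $e$ is the Bayes error $e_*(r)=\mathbb E\,\psi'(-r|G|)$. Define the constant $\kappa=\mathbb E[\tanh(|G|/2)H(|G|)]\in(0,1)$.

**Lemma 1.** *For every unit vector $v$:*

*(a) $\alpha/(2\pi)\le e(v)\le\underline r\alpha+1/\bar r$.*

*(b) $m(-v)=-m(v)$, and $\kappa\underline r\cos\alpha\le m(v)\le\underline r\cos\alpha$ if $\alpha\le\pi/2$.*

*(c) $\mathbb E[\mathbf 1\{v^\top z<0\}\,\mathrm{sign}(w^\top z)]=m(w)/2$ for every unit vector $w\perp v$.*

Lemma 1 is proved in Section A.1.

### 2.2 Differential Privacy

**Definition 1** ([10]). An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(M(Z)\in E)\le e^\varepsilon\mathbb P(M(Z')\in E)+\delta$ for all events $E$ and all data sets $Z,Z'$ differing in one record.

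The sensitivity of a statistic is its largest change between two such data sets.

**Fact 1** ([10, 16]). *Adding Laplace noise of scale $1/\varepsilon$ to a statistic of sensitivity one is $(\varepsilon,0)$-private. If each $Q(v)$ has sensitivity at most $\Delta$, sampling from the density proportional to $e^{-\lambda Q(v)}$ is $(2\lambda\Delta,0)$-private. Privacy parameters add under composition and are preserved by post-processing.*

### 2.3 The Cost of Privacy in Logistic Regression

Throughout, $d\ge3$, $R\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le1/n$. Let $\mathcal M_{\varepsilon,\delta}$ be the class of $(\varepsilon,\delta)$-private estimators. The rates for the direction and the norm are

$$
\mathcal D=\frac{Rd}{n}+\frac{R^2d^2}{n^2\varepsilon^2},\qquad
\mathcal N=\frac{R^3}{n}+\frac{R^4}{n^2\varepsilon^2}+\frac{R^6d^3}{n^4}+\frac{R^6d^2}{n^4\varepsilon^2}.
$$

**Theorem 1.** *For every $n\ge1$,*

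$$
\inf_{M\in\mathcal M_{\varepsilon,\delta}}\ \sup_{\|\beta\|\le R}\mathbb E\|M-\beta\|^2\asymp\min\{R^2,\ \mathcal D+\mathcal N\}.
$$

*The upper bound is attained with $\delta=0$.*

Theorem 1 is proved in Section 6.3. It shows that risk $o(R^2)$ is achievable if and only if

$$
n\gg Rd^{3/4}+\frac{d+R}{\varepsilon}+R\sqrt{d/\varepsilon}.
$$

The last term can dominate, for example when $R=d$ and $\varepsilon=d^{-3/4}$.

At $R=1$, Theorem 1 gives the rate of [2] without logarithms. At $R=\sqrt d$, the scale of the prior in [2], the risk is of order $\min\{d,\ d^{3/2}/n+d^6/n^4+d^3/(n\varepsilon)^2\}$.

## 3 Differentially Private Algorithms for Logistic Regression

Both algorithms use the misclassification count $L(v)=\sum_{i\le n}\mathbf 1\{v^\top z_i<0\}$.

### 3.1 Estimating the Direction

The records misclassified by $u$ are distributed symmetrically in every direction orthogonal to $u$. We score a candidate $v$ by the failure of this symmetry:

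$$
Q(v)=\sup_{w\perp v,\ \|w\|=1}\ \sum_{i=1}^n\mathbf 1\{v^\top z_i<0\}\,\mathrm{sign}(w^\top z_i)\ +\ \big(L(v)-n/2\big)_+ .
$$

Both terms are nonnegative. The second rules out candidates near $-u$.

> **Algorithm 1: Private direction.**
>
> 1. Set $\lambda=(\kappa/18)\min\{\varepsilon,\sqrt{Rd/n}\}$.
> 2. Output $\hat v$ drawn with $\nu$-density proportional to $e^{-\lambda Q(v)}$.

We use the following localization bound for both the direction and the norm.

**Lemma 2.** *Let $Y\ge0$ be a random function on $S^{d-1}$, and let $a>0$ and $A\ge d$. Suppose that*

*(i) $\mathbb Ee^{-Y(v)}\le e^{A-a\alpha(v)}$ for all $v$;*

*(ii) $\mathbb EY(v)^2\lesssim A^2$ whenever $\alpha(v)\le A/a$.*

*If $v$ is drawn with $\nu$-density proportional to $e^{-Y}$, then $\mathbb E\alpha(v)^2\lesssim(A/a)^2$.*

**Theorem 2.** *If $r=\|\beta\|\le R$, Algorithm 1 satisfies $r^2\,\mathbb E\|\hat v-u\|^2\lesssim\mathcal D$.*

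These results are proved in Sections A.2 and A.3.

### 3.2 Estimating the Norm

The smallest training error estimates $e_*(r)$, but it is zero whenever the data are separable. We therefore also use its soft version. With $\lambda_0=\kappa/8$, define

$$
W=-\frac1{\lambda_0}\log\int e^{-\lambda_0L(v)}\,d\nu(v),\qquad F(r)=\mathbb E_{\beta=ru}W .
$$

By rotation invariance, $F$ is a known function that does not depend on $u$.

> **Algorithm 2: Private logistic regression.**
>
> 1. Obtain $\hat v$ from Algorithm 1.
> 2. Add independent Laplace noise of scale $3/\varepsilon$ to $\min_vL(v)$ and to $W$, obtaining $\tilde L$ and $\tilde W$.
> 3. Let $r_0$ minimize $|ne_*(r)-\tilde L|$ over $[0,3]$, and let $r_1$ minimize $|F(r)-\tilde W|$ over $[1,R]$.
> 4. Set $\hat r=r_0$ if $r_0\le2$, and $\hat r=r_1$ otherwise. Output $\hat r\hat v$.

The sensitivities of $Q(v)$, $\min L$ and $W$ are at most $3$, $1$ and $1$. By Fact 1, Algorithm 2 is $(\varepsilon,0)$-private.

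**Theorem 3.** *There is a universal $C_0$ such that, if $n\ge C_0d$ and $1\le r\le R$, then $\mathbb E(r_1-r)^2\lesssim\mathcal N$.*

Theorem 3 is proved in Section 6.1. Its sample size condition does not involve $\varepsilon$, so it applies even when no useful direction can be released.

## 4 Privacy-constrained Minimax Lower Bounds

### 4.1 The Score Attack in $L^1$

Consider positive densities $f_\theta$ indexed by a cube $\theta^0+[-a,a]^k$, with $\theta\mapsto f_\theta$ continuously differentiable in $L^1$. Let $S_\theta=\nabla_\theta\log f_\theta$ be the score.

**Theorem 4.** *Suppose that $\mathbb E_\theta|w^\top S_\theta|\le\Lambda_1$ and $\mathbb E_\theta(w^\top S_\theta)^2\le\Lambda_2$ for all $\theta$ in the cube and all unit vectors $w$. Every estimator $M$ based on $n$ observations satisfies*

$$
\sup_\theta\mathbb E\|M-\theta\|^2\gtrsim\min\{ka^2,\ k/(n\Lambda_2)\}.
$$

*If $M$ is $(\varepsilon,\delta)$-private and $n\delta a\Lambda_1\le1/8$, then also*

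$$
\sup_\theta\mathbb E\|M-\theta\|^2\gtrsim\min\{ka^2,\ k^2/(n\varepsilon\Lambda_1)^2\}.
$$

Theorem 4 is proved in Section B.1. Its first part is a form of the van Trees inequality [12].

### 4.2 First-order Lower Bounds

Let $\Theta_R=\{\beta:R/2\le\|\beta\|\le R\}$. On this set, $\Lambda_1\lesssim1/R$ in all directions. Along $\beta$ itself, $\Lambda_1\lesssim1/R^2$.

**Theorem 5.** *Every $(\varepsilon,\delta)$-private estimator of $\beta$ has maximum risk $\gtrsim\min\{R^2,\mathcal D\}$ on $\Theta_R$.*

*Every estimator of $\|\beta\|$ has maximum risk $\gtrsim\min\{R^2,R^3/n\}$ on $\Theta_R$. If it is $(\varepsilon,\delta)$-private, this risk is also $\gtrsim\min\{R^2,R^4/(n\varepsilon)^2\}$.*

Theorem 5 is proved in Section B.2. It matches the upper bound when $n\gtrsim Rd$.

### 4.3 The Separable Regime

The bounds for the norm in Theorem 5 hold even if $u$ is known. When $n\ll Rd$, uncertainty about $u$ also hides the label noise, and the risk is larger.

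**Theorem 6.** *Let $n\ge d$. Every estimator $M$ of $\|\beta\|$ satisfies*

$$
\sup_{\beta\in\Theta_R}\mathbb E(M-\|\beta\|)^2\gtrsim\min\{R^2,\ R^6d^3/n^4\}.
$$

*If $M$ is $(\varepsilon,\delta)$-private and $n\varepsilon\ge d$, the left side is also $\gtrsim\min\{R^2,\ R^6d^2/(n^4\varepsilon^2)\}$.*

We carry out the attack in a periodic experiment, from which a logistic sample can be approximately simulated. Let $p=d-1$, let $\ell\ge2$ be an integer, and let $N=2n\ell$. Draw $\theta\sim N(0,I_p/p)$. For $j\le N$, independently draw $t_j$ uniform on $[-\ell,\ell)$, $x_j\sim N(0,I_p)$, and $\zeta_j$ with the logistic density $\psi''$. Given a noise level $\tau>0$, set

$$
h_j=t_j+x_j^\top\theta+\sqrt\tau\,\zeta_j,\qquad y_j=\mathrm{sign}\sin(\pi h_j/\ell).\tag{4.1}
$$

The observed records are $(t_j,x_j,y_j)$. Periodicity makes the margins $h_j$, taken modulo $2\ell$, uniform and independent of $(\theta,x,\zeta)$.

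**Lemma 3** (Second-order score attack). *Let $n\ge d$, and let $f$ be a $[0,1]$-valued function of the $N$ records. For all $\tau_0,\tau_1>0$,*

$$
|\mathbb E_{\tau_0}f-\mathbb E_{\tau_1}f|\le0.01+e^{-p/32}+C\,\Gamma\,|\tau_0-\tau_1|
$$

*with $\Gamma=n^2/d^{3/2}$. If $f$ has sensitivity at most $\eta$, the same holds with $\Gamma=\eta n^2/d+\sqrt d$. The constant $C$ does not depend on $\ell$.*

Theorem 6 and Lemma 3 are proved in Section 6.2.

For $R\ge2$ and $n\ge C_0d$, Theorems 3, 5 and 6 also settle estimation of the norm over $1\le\|\beta\|\le R$. Without privacy the rate is $\min\{R^2,R^3/n+R^6d^3/n^4\}$. With privacy and $n\varepsilon\ge d$, it is $\min\{R^2,\mathcal N\}$.

## 5 Discussion

With a strong signal, the information about $\beta$ is carried by the few records near the decision boundary. Privacy limits the influence of each record, so it costs more than Fisher information suggests. For separable data, the norm must also be distinguished from the error in the direction.

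Our results concern standard Gaussian design, whereas [2] assumes bounded designs. The calibration function $F$ uses knowledge of the design distribution. We also make no claim that the algorithms run in polynomial time. It remains open whether noisy gradient methods, or any efficient methods, attain the rate of Theorem 1 throughout its range. Unknown covariance and sparse coefficients are further open cases.

## 6 Proofs

We use three standard results.

**Fact 2.**

*(a) ([19, Chapter 8], with the bounded differences inequality.) For i.i.d. $z_1,\dots,z_k\in\mathbb R^d$, let*

$$
V=\sup_w\Big|\sum_i\big(\mathbf 1\{w^\top z_i<0\}-\mathbb P(w^\top z_i<0)\big)\Big|.
$$

*Then $\mathbb P(V>C\sqrt{kd}+t)\le e^{-2t^2/k}$ for $t\ge0$. In particular, $\mathbb EV^2\lesssim kd$.*

*(b) (Efron–Stein [1].) If $W$ is a function of independent variables and $W_i$ is any function of all but the $i$th, then $\mathrm{Var}\,W\le\sum_i\mathbb E(W-W_i)^2$.*

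*(c) ([7].) A $k\times p$ standard Gaussian matrix with $k\le p$ has smallest singular value at least $\sqrt p-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.*

### 6.1 Proof of Theorem 3

Fix $r\ge1$ and put $s=s_r=1/r+d/n\le2$. We show that

$$
\mathrm{Var}\,W\lesssim ns,\qquad -F'(r)\gtrsim\frac{n}{r^3s}.\tag{6.1}
$$

Let $L_-$ and $W_-$ be computed from the first $n-1$ records. Let $\rho$ be the $\nu$-density proportional to $e^{-\lambda_0L_-}$, and write $\langle\cdot\rangle$ for averages over $v\sim\rho$.

**Step 1. Locating $\rho$.** By Lemma 1(a),

$$
\mathbb Ee^{-\lambda_0L_-(v)}=\big(1-(1-e^{-\lambda_0})e(v)\big)^{n-1}\le e^{-cn\alpha(v)}.
$$

Also $\mathbb EL_-(v)^2\le n^2e(v)^2+ne(v)\lesssim(ns)^2$ when $\alpha(v)\lesssim s$. Lemma 2 with $a=cn$ and $A=ns$ gives

$$
\mathbb E\langle\alpha^2\rangle\lesssim s^2.\tag{6.2}
$$

We also need a bound far from $u$. Let $\bar L$ be the $\nu$-average of $L_-$ over the cap $\{\alpha\le\pi/3\}$. This cap has measure at least $3^{-d}$ by (A.1), so Jensen's inequality gives

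$$
\rho(v)\le3^d\,e^{-\lambda_0(L_-(v)-\bar L)}.
$$

Suppose $\cos\alpha(v)\le\kappa/4$. By Lemma 1(b), $m(v)\le\kappa/4$, while $m\ge\kappa/2$ on the cap. Thus $L_-(v)-\bar L$ is a sum of $n-1$ independent variables in $[-1,1]$, each with mean at least $\kappa/8=\lambda_0$. For large $C_0$, Hoeffding's lemma yields

$$
\mathbb E\rho(v)\le3^de^{-(n-1)\lambda_0^2/2}\le e^{-cn}\qquad\text{if }\cos\alpha(v)\le\kappa/4.\tag{6.3}
$$

**Step 2. The variance.** Put $q(z)=\langle\mathbf 1\{v^\top z<0\}\rangle$. Then

$$
W-W_-=\phi(q(z_n)),\qquad \phi(q)=-\lambda_0^{-1}\log\big(1-(1-e^{-\lambda_0})q\big).
$$

On $[0,1]$ we have $0\le\phi(q)\le q$ and $1/2\le\phi'\le2$. By Fact 2(b), Lemma 1(a) and (6.2),

$$
\mathrm{Var}\,W\le n\,\mathbb Eq(z_n)=n\,\mathbb E\langle e(v)\rangle\lesssim ns.
$$

**Step 3. The slope.** Write $z=tu+g$ with $g\perp u$. The derivative of the density (2.1) in $r$ is $2t\psi''(rt)\varphi(z)$, which integrates to zero. Differentiate $\mathbb EW$, use symmetry among the records, and subtract $W_-$. This gives

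$$
-F'(r)=2n\int_0^\infty t\psi''(rt)\varphi(t)\ \mathbb E\big[\phi(q(g-tu))-\phi(q(g+tu))\big]\,dt,
$$

where $g$ is standard Gaussian on $u^\perp$ and independent of $\rho$.

Almost surely, $q(g-tu)-q(g+tu)=q_+-q_-$, where

$$
q_\pm=\big\langle\mathbf 1\{\pm\cos\alpha>0,\ |v^\top g|<t|\cos\alpha|\}\big\rangle .
$$

The bracket in the integral is therefore at least $q_+/2-2q_-$. Since $v^\top g\sim N(0,\sin^2\alpha)$,

$$
\mathbb Eq_\pm=\mathbb E\big\langle\mathbf 1\{\pm\cos\alpha>0\}\,H(t|\cot\alpha|)\big\rangle.
$$

By (6.2) and (6.3), the set where $\alpha\le Cs$ and $\cos\alpha>\kappa/4$ has expected $\rho$-mass at least $1/2$. On this set $\cot\alpha\ge c/s$, so $\mathbb Eq_+\ge H(ct/s)/2$.

For $d\ge3$ we have $\int|\cot\alpha|\,d\nu=\mathbb E|G|\cdot\mathbb E\chi_{d-1}^{-1}\le1$. Together with $H(t)\le t$ and (6.3), this gives $\mathbb Eq_-\le te^{-cn}$.

Integrate the positive contribution over $0\le t\le1/r$, where $t\le s$. Integrate the negative contribution over all $t$, using $\psi''(rt)\le e^{-rt}$. We obtain

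$$
-F'(r)\ge\frac{cn}{r^3s}-\frac{Cne^{-cn}}{r^3}.
$$

For large $C_0$, this proves (6.1).

**Step 4. Inversion.** The function $r^3s_r$ is increasing, and it grows by a factor of at most $8$ when $r$ doubles. Hence, for $r,r'\in[1,R]$,

$$
|F(r')-F(r)|\gtrsim\frac{n\min\{|r'-r|,r\}}{r^3s_r}\ge\frac{n|r'-r|}{Rr^2s_r}.
$$

By the definition of $r_1$, $|F(r_1)-F(r)|\le2|\tilde W-F(r)|$. Therefore

$$
\mathbb E(r_1-r)^2\lesssim\frac{R^2r^4s_r^2}{n^2}\big(ns_r+\varepsilon^{-2}\big).
$$

The right side increases with $r$ and is of order $\mathcal N$ at $r=R$. ∎

### 6.2 Proof of Theorem 6

Let $c_0$ be a small and $d_0$ a large universal constant. If $n>c_0Rd$, both claims follow from Theorem 5. They also follow if $n\le c_0Rd$ and $d<d_0$, since then $R^3/n\gtrsim R^2$. We therefore assume $n\le c_0Rd$ and $d\ge d_0$.

**Step 1. Two hypotheses.** Let $\Gamma=n^2/d^{3/2}$ in general, and let $\Gamma=\min\{n^2/d^{3/2},\,n^2\varepsilon/d\}$ in the private case. For a small universal $c_1$, put

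$$
\gamma=\min\{1/2,\ c_1R^2/\Gamma\},\qquad\tau_0=4/R^2,\qquad\tau_1=(1+\gamma)\tau_0.
$$

It suffices to show that the maximum risk is at least $0.01(R\gamma/16)^2$. Suppose it is smaller.

We have $\gamma\sqrt p\gtrsim\min\{\sqrt d,\ c_1(Rd/n)^2\}$. Choosing $c_0$ and $d_0$ after $c_1$, we can ensure $\gamma\sqrt p\ge60$.

Let $\theta\sim N(0,I_p/p)$ and $\beta^{(k)}=(1,\theta)/\sqrt{\tau_k}$. By Chebyshev's inequality, $|\|\theta\|^2-1|\le\gamma/4$ with probability at least $0.99$. On that event both vectors lie in $\Theta_R$, and

$$
\|\beta^{(0)}\|\ge\tfrac R2\sqrt{2-\gamma/4},\qquad\|\beta^{(1)}\|\le\tfrac R2\sqrt{2-\gamma}.
$$

These two bounds differ by at least $R\gamma/8$. By Markov's inequality, $M$ exceeds their midpoint with probability at least $0.98$ under the first prior and at most $0.02$ under the second.

**Step 2. Simulation.** Given the records (4.1), keep record $j$ with probability $e^{-t_j^2/2}$. Take the first $n$ kept records, padding with a fixed record if necessary. Shuffle them uniformly and apply $M$, with $(t_j,x_j)$ as the covariate. Let $f$ be the conditional probability, given all $N$ records, that the output exceeds the midpoint.

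Each record is kept with probability at least $1/\ell$, so padding occurs with probability at most $e^{-n/4}\le0.01$. Given $\theta$, the kept records are i.i.d., and $t_j$ is standard normal truncated to $[-\ell,\ell)$. Moreover, $y_j=\mathrm{sign}(h_j)$ unless $|h_j|\ge\ell$.

For sufficiently large $\ell$, the input of $M$ under $\tau_k$ is thus within total variation distance $0.02$ of a logistic sample with parameter $\beta^{(k)}$. It follows that

$$
\mathbb E_{\tau_0}f-\mathbb E_{\tau_1}f\ge0.92.\tag{6.4}
$$

**Step 3. The contradiction.** Changing one of the $N$ records changes at most one element of the selected multiset. The two shuffled inputs can therefore be coupled to differ in at most one record.

In the private case $\delta\le1/n\le\varepsilon$, so $f$ has sensitivity at most $e^\varepsilon-1+\delta\le3\varepsilon$. Also $\sqrt d\le n^2\varepsilon/d$. In either case, Lemma 3 bounds the left side of (6.4) by

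$$
0.02+C\Gamma\gamma/R^2\le0.02+Cc_1 .
$$

For small $c_1$, this is a contradiction. ∎

#### 6.2.1 Proof of Lemma 3

**Step 1. A random band around the boundary.** Put $b=p/(1600n)$, so that $b\asymp d/n$ and $b\le1/1600$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define

$$
\omega(h)=\chi\big(\mathrm{dist}(h,\ell\mathbb Z)/b\big)^4 .
$$

This function is smooth and periodic, and it vanishes near every point at which the label changes. It satisfies

$$
|\omega'|\le C\sqrt\omega/b,\qquad|\omega''|\le C\sqrt\omega/b^2.
$$

Within $[-\ell,\ell)$, both derivatives are supported on a set of length at most $4b$.

Form a random set $B$ by including each $j$ independently with probability $1-\omega(h_j)$. Let $X$ have rows $x_j^\top$, and let $X_B$ consist of the rows in $B$. The pair $(h\bmod2\ell,\,B)$ is independent of $(\theta,X,\zeta)$. Define

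$$
\mathcal G=\{|B|\le p/4,\ X_BX_B^\top\succeq(p/16)I\}.
$$

Since $\mathbb E|B|\le4nb=p/400$, Markov's inequality and Fact 2(c) give $\mathbb P(\mathcal G^c)\le0.01+e^{-p/32}$. It remains to prove $|\Phi'(\tau)|\lesssim\Gamma$ for $\Phi(\tau)=\mathbb E_\tau[f\mathbf 1_{\mathcal G}]$.

**Step 2. Completeness.** Fix $t$, $X$ and a set $B$ for which $\mathcal G$ holds. Write $\xi=\sqrt\tau\zeta$, and let $\varpi$ be the density of $\theta$. The contribution of $B$ to $\Phi$, conditional on $(t,X)$, is $\mathbb EJ(\sqrt\tau\zeta)$, where

$$
J(\xi)=\int f\,\prod_{i\in B}(1-\omega(h_i))\ \Big[\varpi(\theta)\prod_{j\notin B}\omega(h_j)\Big]\,d\theta .
$$

Let $X_B^+=X_B^\top(X_BX_B^\top)^{-1}$, and substitute

$$
\theta=w-X_B^+\xi_B .
$$

For $i\in B$, the margin becomes $h_i=t_i+x_i^\top w$, which does not involve $\xi$. For $j\notin B$, the label changes only where $\omega(h_j)$ vanishes in a neighborhood. At fixed $w$, the integrand is therefore smooth in $\xi$, and derivatives act only on the square bracket.

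The first two derivatives are bounded by $\varpi(\theta)$ times a polynomial in $\|\theta\|$ and $\|X\|_F$. This justifies differentiating under all the integrals below.

Let $T(x)=\psi''(x)^{-1}\int_x^\infty t\psi''(t)\,dt$ be the Stein kernel [8] of the logistic law. Since $e^{-|x|}/4\le\psi''(x)\le e^{-|x|}$, we have $0\le T(x)\le4(1+|x|)$. Writing $T_k=T(\zeta_k)$, integration by parts gives

$$
\frac d{d\tau}\mathbb EJ(\sqrt\tau\zeta)
=\frac1{2\sqrt\tau}\sum_k\mathbb E[\zeta_k\,\partial_kJ]
=\frac12\sum_k\mathbb E[T_k\,\partial_k^2J].
$$

For $k\notin B$, $\partial_k$ differentiates only $\omega(h_k)$. For $k\in B$, it acts on the square bracket as the derivative in $\theta$ along $-X_B^+e_k$, where $e_k$ is the $k$th coordinate vector. Define

$$
K=X_B^+\,\mathrm{diag}(T_i:i\in B)\,(X_B^+)^\top,\qquad
g_j=\frac{\omega'(h_j)}{\omega(h_j)},\qquad
\tilde g_j=\frac{\omega''(h_j)}{\omega(h_j)}\quad(j\notin B).
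$$

Undo the substitution, sum over $B$, and average over $(t,X)$. The result is

$$
\Phi'(\tau)=\frac12\,\mathbb E\Big[f\,\mathbf 1_{\mathcal G}\Big(S_0+\sum_{j\notin B}S_j\Big)\Big],\tag{6.5}
$$

where

$$
\begin{aligned}
S_0&=p^2\theta^\top K\theta-p\,\mathrm{tr}K,\\
S_j&=\tilde g_j\,(T_j+x_j^\top Kx_j)+g_j\,x_j^\top K\Big(\sum_{k\notin B,\,k\ne j}g_kx_k-2p\theta\Big).
\end{aligned}
$$

**Step 3. Moments.** In the rest of the proof, condition on $B$ and write $\mathbb E_*[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal G}\mid B]$. The margins modulo $2\ell$ remain independent of each other and of $(\theta,X,\zeta)$. For $j\notin B$, their density is $\omega/\int_{-\ell}^{\ell}\omega$, and this integral is at least $\ell$.

By periodicity, $g_j$ and $\tilde g_j$ have mean zero. The bounds on $\omega'$ and $\omega''$ give

$$
N\,\mathbb E|g_j|\lesssim n,\qquad
N\,\mathbb Eg_j^2+N\,\mathbb E|\tilde g_j|\lesssim n/b,\qquad
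N\,\mathbb E\tilde g_j^2\lesssim n/b^3.\tag{6.6}
$$

On $\mathcal G$ we have $\|K\|_F^2\le(16/p)^2\sum_{i\in B}T_i^2$. Hence $\mathbb E_*\|K\|_F^2\lesssim1/p$ and $\mathbb E_*(\mathrm{tr}K)^2\lesssim1$.

The Gaussian vectors $\theta$ and $x_j$, $j\notin B$, are independent of $(K,\mathbf 1_{\mathcal G})$. For distinct $j,k\notin B$, it follows that

$$
\begin{gathered}
\mathbb E_*(T_j+x_j^\top Kx_j)^2\lesssim1,\qquad \mathbb E_*(x_j^\top Kx_k)^2\lesssim1/p,\\
\mathbb E_*(p\,x_j^\top K\theta)^2\lesssim1,\qquad \mathbb E_*S_0^2=2p^2\,\mathbb E_*\|K\|_F^2\lesssim p.
\end{gathered}\tag{6.7}
$$

**Step 4. Soundness without privacy.** Split $\sum_jS_j$ into the sum linear in $\tilde g$, the sum quadratic in $g$, and the sum linear in $g$. Within each sum, terms with different index sets are orthogonal. By (6.6), (6.7) and $p\asymp nb$,

$$
\mathbb E_*\Big(S_0+\sum_jS_j\Big)^2\lesssim p+\frac n{b^3}+\frac{n^2}{b^2p}+\frac nb\lesssim\frac n{b^3}.
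$$

Since $0\le f\le1$, (6.5) gives $|\Phi'|\lesssim\sqrt{n/b^3}\asymp n^2/d^{3/2}$.

**Step 5. Soundness with privacy.** Fix $(\theta,X,\zeta)$ and all margins except $h_j$. Then $S_j$ has mean zero. Varying $h_j$ changes only record $j$, through $t_j$ and $y_j$, so $f$ varies by at most $\eta$. Thus

$$
|\mathbb E_*fS_j|\le\eta\,\mathbb E_*|S_j|.
$$

The factors multiplying $g_j$ and $\tilde g_j$ in $S_j$ are independent of $h_j$. The factor multiplying $g_j$ has $\mathbb E_*$-second moment $\lesssim n/(bp)+1\lesssim b^{-2}$. Consequently,

$$
\sum_j\mathbb E_*|S_j|\lesssim N\,\mathbb E|\tilde g_j|+b^{-1}N\,\mathbb E|g_j|\lesssim n/b .
$$

Finally, $\mathbb E_*|S_0|\lesssim\sqrt p$. By (6.5), $|\Phi'|\lesssim\eta n/b+\sqrt p\asymp\eta n^2/d+\sqrt d$. ∎

### 6.3 Proof of Theorem 1

**Lower bound.** If $n\varepsilon<d$, Theorem 5 already gives risk $\gtrsim R^2$. Otherwise, apply Theorem 5 to $M$, and apply Theorems 5 and 6 to $\|M\|$, using $|\|M\|-\|\beta\||\le\|M-\beta\|$.

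**Upper bound.** The error of Algorithm 2 is always at most $3R$. This suffices when $n<C_0d$, because then $\mathcal D\gtrsim R^2$. Let $n\ge C_0d$, with $C_0$ large.

The function $e_*$ is decreasing, and $e_*'\le-c$ on $[0,3]$. Therefore

$$
|r_0-\min(r,3)|\lesssim|\tilde L/n-e_*(r)|.
$$

By Fact 2(a) and the Laplace tail, the left side has second moment $\lesssim d/n+(n\varepsilon)^{-2}$. It is at least one with probability $\lesssim e^{-cn}+e^{-cn\varepsilon}\lesssim(n\varepsilon)^{-2}$.

Outside that event, $r_0\le2$ implies $r<3$, and $r_0>2$ implies $r>1$. Theorem 3 now gives

$$
\mathbb E(\hat r-r)^2\lesssim\frac dn+\frac{R^2}{n^2\varepsilon^2}+\mathcal N\lesssim\mathcal D+\mathcal N.
$$

Since $\|\hat r\hat v-\beta\|\le|\hat r-r|+r\|\hat v-u\|$, Theorem 2 completes the proof. ∎

## A Omitted Proofs in Sections 2 and 3

### A.1 Proof of Lemma 1

(a) The classifiers given by $u$ and $v$ disagree with probability $\alpha/\pi$. Given $x$, the label agrees with $\mathrm{sign}(u^\top x)$ with probability at least $1/2$. This proves the lower bound. The upper bound is trivial for $r\le1$. For $r>1$, use $e(v)\le\alpha/\pi+e_*(r)$ and $e_*(r)\le\mathbb Ee^{-r|G|}\le1/r$.

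(b) Oddness is immediate. For $\alpha\le\pi/2$, (2.1) gives

$$
m(v)=\mathbb E\big[\tanh(r|G|/2)\,H(|G|\cot\alpha)\big].
$$

By monotonicity and concavity, $\tanh(r|G|/2)\ge\underline r\tanh(|G|/2)$ and $H(|G|\cot\alpha)\ge\cos\alpha\,H(|G|)$. This proves the lower bound.

Bounding $\tanh$ by one gives $m(v)\le1-2\alpha/\pi\le\cos\alpha$. Bounding it by its argument gives $m(v)\le(r/2)\,\mathbb E[u^\top x\ \mathrm{sign}(v^\top x)]\le r\cos\alpha$.

(c) In (2.1), the term $\varphi(z)$ contributes zero, because $w\perp v$. The function $\tanh(\beta^\top z/2)\,\mathrm{sign}(w^\top z)$ is even, so restricting it to $\{v^\top z<0\}$ halves its Gaussian integral. ∎

### A.2 Proof of Lemma 2

Under $\nu$, the angle has density proportional to $\sin^{d-2}\alpha$. Concavity of the sine on $[0,\pi]$ gives

$$
\nu(\alpha\le kt)\le k^d\,\nu(\alpha\le t)\qquad(k\ge1,\ t>0).\tag{A.1}
$$

Let $\mathcal C=\{\alpha\le A/a\}$, let $\bar Y$ be the average of $Y$ over $\mathcal C$, and put

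$$
U=\nu(\mathcal C)^{-1}\int e^{a\alpha/2-Y}\,d\nu.
$$

By (i), (A.1) and $A\ge d$,

$$
\mathbb EU\le e^A\sum_{k\ge1}k^de^{-A(k-1)/2}\le e^A\Big(\sum_{k\ge1}ke^{-(k-1)/2}\Big)^A\le e^{3A}.
$$

Markov's inequality then gives $\mathbb E(\log U)_+^2\lesssim A^2$. By (ii), $\mathbb E\bar Y^2\lesssim A^2$.

Jensen's inequality gives $\int e^{-Y}d\nu\ge\nu(\mathcal C)e^{-\bar Y}$, and hence $\mathbb E[e^{a\alpha(v)/2}\mid Y]\le Ue^{\bar Y}$. Thus $a\alpha(v)/2$ exceeds $\log U+\bar Y+t$ with conditional probability at most $e^{-t}$. It follows that $\mathbb E(a\alpha(v))^2\lesssim A^2$. ∎

### A.3 Proof of Theorem 2

We may assume $r>0$. We apply Lemma 2 with

$$
Y=\lambda Q,\qquad a=\kappa n\lambda\underline r/18,\qquad A=Rd/\bar r.
$$

Note that $A\ge\max\{d,\ n\lambda^2/\bar r\}$.

**Condition (i).** If $\alpha\le3\pi/4$, choose a unit vector $w\perp v$ with $w^\top u=\sin\alpha$, and put $U_i=\mathbf 1\{v^\top z_i<0\}\,\mathrm{sign}(w^\top z_i)$. Otherwise put $U_i=\mathbf 1\{v^\top z_i<0\}-1/2$. In both cases $Q(v)\ge\sum_iU_i$, and Lemma 1 gives

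$$
\mathbb EU_i\ge\kappa\underline r\alpha/9,\qquad\mathbb EU_i^2\le\underline r\alpha+1/\bar r.
$$

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\lambda\le\kappa/18$, we get $\mathbb Ee^{-\lambda Q(v)}\le e^{A-a\alpha}$.

**Condition (ii).** Fix $v$ and condition on the set of indices with $v^\top z_i<0$. The corresponding records are i.i.d. For a unit vector $w\perp v$, the conditional mean of $\mathrm{sign}(w^\top z_i)$ is $m(w)/(2e(v))$. This is at most $\mu=\min\{1,\ \underline r\alpha/e(v)\}$.

By Fact 2(a), the first term of $Q(v)$ has second moment at most a constant times

$$
\mu^2\,\mathbb EL(v)^2+d\,\mathbb EL(v)\lesssim(n\underline r\alpha)^2+dn\,e(v).
$$

The second term obeys the same bound, because $\mathrm{Var}\,L(v)\le ne(v)$ and $(\mathbb EL(v)-n/2)_+\le n\underline r\alpha$. For $\alpha\le A/a$, Lemma 1(a) therefore gives $\lambda^2\,\mathbb EQ(v)^2\lesssim A^2+dA\lesssim A^2$.

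Since $r=\underline r\bar r$, Lemma 2 yields

$$
r^2\,\mathbb E\alpha(\hat v)^2\lesssim\Big(\frac{Rd}{n\lambda}\Big)^2\asymp\mathcal D .
$$

Finally, $\|\hat v-u\|\le\alpha(\hat v)$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4

Project $M$ onto the cube. Give $\theta$ the prior

$$
\varpi(\theta)=\prod_ja^{-1}\cos^2\big(\pi(\theta_j-\theta_j^0)/(2a)\big),
$$

and let $\mathcal B$ be the average risk of $M$ under this prior. As in [2],

$$
D(\theta):=\sum_j\partial_j\mathbb E_\theta M_j=\sum_{i=1}^n\mathbb E_\theta\big[(M-\theta)^\top S_\theta(z_i)\big].
$$

The prior vanishes on the boundary, and $\mathbb E\|\nabla\log\varpi\|^2=\pi^2k/a^2$. Integration by parts gives

$$
\mathbb ED\ge k-\pi\sqrt{k\mathcal B}/a.\tag{B.1}
$$

By Cauchy–Schwarz, $\mathbb ED\le\sqrt{nk\Lambda_2\mathcal B}$. This proves the first claim.

For the second claim, fix $\theta$ and $i$. Let $P$ be the law of $M$, and let $P_z$ be its law given $z_i=z$. These laws satisfy the inequality of Definition 1 in both directions. Integrating over the level sets of $g_+$ and $g_-$ shows that, for bounded $g$,

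$$
P_zg\le Pg+2\varepsilon P|g|+2\delta\sup|g|.
$$

Take $g(\cdot)=(\cdot-\theta)^\top S_\theta(z)$, which is bounded on the cube by $2a\|S_\theta(z)\|_1$. Average over $z\sim f_\theta$, use $\mathbb ES_\theta=0$, and sum over $i$. This gives

$$
D(\theta)\le2n\varepsilon\Lambda_1\,\mathbb E_\theta\|M-\theta\|+4n\delta ak\Lambda_1 .
$$

The last term is at most $k/2$. With (B.1), we obtain $k/2\le\sqrt{\mathcal B}\,(\pi\sqrt k/a+2n\varepsilon\Lambda_1)$. ∎

### B.2 Proof of Theorem 5

The logistic score is $S_\beta=y\,\psi'(-yx^\top\beta)\,x$. It satisfies

$$
\mathbb E|w^\top S_\beta|=2\,\mathbb E\big[\psi''(x^\top\beta)|w^\top x|\big],\qquad
\mathbb E(w^\top S_\beta)^2=\mathbb E\big[\psi''(x^\top\beta)(w^\top x)^2\big].
$$

We have $\mathbb E[\psi''(rG)|G|^j]\lesssim r^{-j-1}$ for $j=0,1,2$. Decomposing $w$ along $u$ and $u^\perp$ shows that, on $\Theta_R$, both moments are $\lesssim1/R$ for every unit vector $w$. For $w=u$, they are $\lesssim R^{-2}$ and $\lesssim R^{-3}$, respectively.

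For the first claim, fix $\beta_1=R/2$ and let the other $d-1$ coordinates range over $[-a,a]$, with $a=cR/\sqrt d$. Apply Theorem 4 with $\Lambda_1,\Lambda_2\asymp1/R$.

For the claims about the norm, take $\beta=(r,0,\dots,0)$ with $|r-3R/4|\le a=cR$. Apply Theorem 4 with $k=1$, $\Lambda_1\asymp R^{-2}$ and $\Lambda_2\asymp R^{-3}$.

For small $c$, both families lie in $\Theta_R$ and satisfy $n\delta a\Lambda_1\le a\Lambda_1\le1/8$. ∎
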